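# The Overlap Needed for Federated Classification with Parsimonious Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated classification with parsimonious kernel functions, each agent trains on its own region and transmits only its critical samples. A server then retrains on what it receives. The method relies on overlap between the regions, and we ask how wide this overlap has to be. For Gaussian kernels and separated classes, we study the worst-case difference between the federated and centralized classifiers that remains at infinite sample size when the overlap has width $L$. Without the sparsity penalty, the difference is $\exp(-\Theta(L^{2/3}))$ in every dimension. With a fixed kernel width, every positive penalty below an explicit threshold turns this rate into a power law: the difference is at least $cL^{-4}$, and its worst-case spatial mean is $L^{-\Theta(1)}$. When the widths range over an interval, the mean is $O(L^{-1/2})$ for every penalty. The upper bounds follow from an estimate on the influence of distant samples that does not involve the conditioning of the kernel matrix.

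## I. Introduction

A federation of agents that cannot transmit all of its data must decide locally which samples matter. Peifer and Ribeiro [1] let each agent fit a kernel classifier with an $L_2$ and an $L_0$ penalty, following [2], and transmit the samples whose dual variables are positive. The server solves the same problem on these critical samples.

The difficulty is that a sample discarded by one agent may become relevant once the data of another agent are added. To exclude this, [1] assumes that the regions of the agents overlap widely enough for the kernel between their exclusive parts to be at most a small $\xi$. This controls the direct interaction of distant samples. However, a sample also changes the dual variables of its neighbors, which change those of their neighbors in turn. The overlap needed therefore depends on how far this chain reaches, and on whether the sparsity penalty shortens or lengthens it.

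Several lines of work come close to this question. Merging support vectors once is known to be inexact [3], and the cascade method repairs this by iterating [4]. Localized support vector machines have risk guarantees [5], [6], which do not compare the local and global solutions. For structured optimization problems, sensitivity decays exponentially with distance, which justifies overlapping decompositions [7], [8]. Uniform rates there require uniformly independent active constraints and uniform second-order regularity. The first property fails for Gaussian kernels as samples accumulate, and the second fails for the $L_0$ penalty. The closest estimates come from information theory. Firdaus, Barletta and Dytso [9, Thm. 1] and Fan, Zou, Gao and Wang [10, Lemma 3.1] prove that the optimal output density of the amplitude-constrained scalar Gaussian channel is nearly flat, with error $e^{-cL^{2/3}}$ at depth $L$. These are upper bounds for one optimizer on an interval.

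In this work we prove a bound $e^{-cL^{2/3}}$ for the unpenalized classifier, for arbitrary two-class data with separated classes in any dimension. We also show that the exponent $2/3$ is optimal. The upper bound shares with [9], [10] the device of testing optimality conditions against a slowly varying weight, in the spirit of Combes and Thomas [11]. We then show that sparsity can lengthen the reach of a sample. At a fixed kernel width, the overlap needed for accuracy $\varepsilon$ jumps from $\Theta(\log^{3/2}(1/\varepsilon))$ to at least $c\varepsilon^{-1/4}$ as soon as the penalty is switched on. Finally, we prove polynomial upper bounds for the penalized problem.

Section II presents the learning problem and Section III the federation. Section IV states the results, Section V lists what remains open, and the appendices contain the proofs.

## II. Learning Low Complexity Kernel Representations

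Let $k_w(x)=\exp(-|x|^2/2w^2)$ on $\mathbb R^p$. Widths are integrated against a measure $\nu$ of one of two kinds:

- *Free widths:* $\nu$ is Lebesgue measure on $[w_0,w_1]$ with $0<w_0<w_1$, as in [1].
- *Fixed width:* $\nu$ is the unit mass at $w_0=w_1$, as in problem (PII′) of [2].

A *labelled set* $Z$ is a union of closed sets $Z^+,Z^-\subset\mathbb R^p$, with labels $y=\pm1$ on $Z^\pm$. All labelled sets satisfy the following.

**Hypothesis 1.** Points with opposite labels are at distance at least $\delta>0$.

For compact $Z$ and $\gamma\ge0$, the learning problem is

$$\begin{aligned}\min_{\alpha\in L_2}\ &\int \tfrac12\alpha^2+\gamma\,\mathbb 1[\alpha\ne0]\;ds\,d\nu(w)\\ \text{s.t. }\ &yf\ge1\text{ on }Z,\qquad f(x)=\int\alpha(s,w)k_w(x-s)\,ds\,d\nu(w).\end{aligned}\tag{P}$$

This is problem (PC) of [1], with the margin scaled to one and the centers ranging over $\mathbb R^p$. For $\gamma=0$ it is the hard-margin support vector machine without offset, with kernel $K=\int k_w*k_w\,d\nu$. The Fourier transform of this kernel is

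$$\hat K(\omega)=\int(2\pi w^2)^pe^{-w^2\omega\cdot\omega}\,d\nu(w).$$

Put $\tau=\sqrt{2\gamma}$, $\tau_c=(2\pi w_0^2)^{p/2}/\hat K(0)$ and $\gamma_c=\tau_c^2/2$. **For a fixed width we always assume $\gamma<\gamma_c$.** Positive constants $c,C$ depend only on $p,\nu,\gamma,\delta$. The letter $Q$ denotes a cell of the unit grid, and $n(Z)$ is the number of cells that meet $Z$.

As in [1], [2], the solution is obtained by thresholding a sum of kernels. We need this description for infinite sets too. A signed measure $\lambda$ with $\sup_Q|\lambda|(Q)<\infty$ defines

$$\bar\alpha(\cdot,w)=k_w*\lambda,\qquad \alpha=\bar\alpha\,\mathbb 1[|\bar\alpha|>\tau],$$

and hence a classifier $f$ as in (P). We call $\lambda$ a *multiplier of $Z$* if $\lambda^\pm$ is carried by $Z^\pm$, $yf\ge1$ on $Z$, and $yf=1$ on the support of $\lambda$. The points of this support are the *critical samples*.

**Lemma 1.** Every multiplier satisfies $|\lambda|(Q)\le C$ for all $Q$. Hence $\bar\alpha$, $f$ and each of their derivatives are bounded independently of $Z$.

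In particular, for $\gamma>0$ the function $\alpha$ vanishes at distance greater than $C$ from $Z$. Any sufficiently large compact set of centers then gives the same solution.

**Lemma 2.** Let $\gamma>0$. There is $\kappa\in(0,1]$ such that, for every multiplier, cell $Q$ and $\varepsilon>0$, the set $\{(s,w):s\in Q,\ ||\bar\alpha|-\tau|\le\varepsilon\}$ has measure at most $C\varepsilon^\kappa$. For free widths, $\kappa=1/2$.

We write $Z_j\to Z$ when each class converges in the sense of Kuratowski.

**Lemma 3.** (i) If $Z_j\to Z$, any multipliers of $Z_j$ have a subsequence converging vaguely to a multiplier of $Z$. Along it, $\bar\alpha_j$ and $f_j$ converge locally uniformly with all derivatives. (ii) Every labelled set has a multiplier, and a multiplier is determined by its $\alpha$. (iii) For compact $Z$, this $\alpha$ is the unique solution of (P).

*Proof.* The three lemmas are proved in Appendix A. ∎

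## III. Federated Learning with Overlapping Agents

Each of finitely many agents draws independent samples from its own distribution. The support of agent $i$ is a compact labelled set $Z_i$, and $Z=\bigcup_iZ_i$ satisfies Hypothesis 1. Repeated samples are merged.

Each agent solves (P) and transmits its critical samples. The server solves (P) on their union and obtains $f_F$. The centralized learner solves (P) on all samples and obtains $f_C$.

**Hypothesis 2** (overlap $L$). For all $i,j$, the sets $Z_i\setminus Z_j$ and $Z_j\setminus Z_i$ are at distance at least $L$.

This is Hypothesis 1 of [1] with $\xi=\exp(-L^2/2w_1^2)$. As all sample sizes tend to infinity, consider the uniform and mean errors

$$\limsup\ \sup_{\mathbb R^p}|f_F-f_C|,\qquad \limsup\ \frac1{n(Z)}\sum_{Q\cap Z\ne\emptyset}\sup_Q|f_F-f_C|.$$

Let $\mathcal E(L)$ and $\bar{\mathcal E}(L)$ be the smallest numbers that bound them almost surely for every federation with overlap $L$. The number of agents and the diameter of $Z$ are unrestricted.

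## IV. Convergence of the Federated Problem

### A. The Federated Error

The following three theorems hold in every dimension $p$, for all sufficiently large $L$.

**Theorem 1.** For $\gamma=0$ and either kind of width,
$$e^{-CL^{2/3}}\le\mathcal E(L)\le e^{-cL^{2/3}}.$$
The lower bound also holds for $0<\gamma<\gamma_c$.

*Proof.* See Appendices C and E. ∎

In terms of $\xi$, this error is $\exp(-\Theta(\log^{1/3}(1/\xi)))$, which exceeds every positive power of $\xi$.

**Theorem 2.** For $\gamma>0$ we have $\bar{\mathcal E}(L)\le CL^{-\kappa}$. If $p=1$, then also $\mathcal E(L)\le CL^{-\kappa^2/(1+\kappa)}$.

*Proof.* See Appendix C. ∎

At a fixed width, the loss from a stretched exponential to a power cannot be avoided.

**Theorem 3.** For a fixed width and every $0<\gamma<\gamma_c$,
$$\mathcal E(L)\ge cL^{-4},\qquad \bar{\mathcal E}(L)\ge L^{-C}.$$

*Proof.* See Appendix F. ∎

### B. Influence of Distant Samples

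The upper bounds rest on the following property of (P).

**Theorem 4.** Let $Y,Z$ be labelled sets that agree on an open ball $B_R$ of radius $R\ge1$ centered at $x_0$. Let $f_Y,f_Z$ be the classifiers of any of their multipliers.

(a) If $\gamma=0$, then $|f_Z(x_0)-f_Y(x_0)|\le Ce^{-cR^{2/3}}$.

(b) If $\gamma>0$ and $q=1+1/\kappa$, then
$$\sum_{Q\cap B_{R/4}\ne\emptyset}\sup_Q|f_Z-f_Y|^q\le CR^{-1-\kappa}\big(1+n(Z\cap B_R)\big).$$

(c) If $\gamma>0$ and $p=1$, every labelled set has exactly one multiplier.

*Proof.* See Appendix B. ∎

Two examples explain the rates. On a lattice of spacing $h$, an alternating perturbation of the dual variables decays like $e^{-chL}$, and the kernel damps its effect by a factor $e^{-c/h^2}$. The spacing $h\approx L^{-1/3}$ balances the two and gives the exponent $2/3$.

For $0<\gamma<\gamma_c$ and a fixed width, there is a spacing at which $\bar\alpha$ just touches the threshold between samples. Slightly beyond it, the support of $\alpha$ has holes of a small length $2\ell$. Alternately widening and narrowing the holes costs very little and leaves the margins nearly unchanged. A disturbance of size $\ell$ then travels a distance of order $\ell^{-1/2}$.

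### C. Critical Samples

It remains to turn influence into a wrongly discarded sample. For a closed set $T\subset\mathbb R$, give $T\times\mathbb R^{p-1}$ positive labels. If it has a multiplier of the form $\lambda\otimes\text{Lebesgue}$, the classifier depends only on the first coordinate. We call it a *layered classifier* $f_T$.

**Lemma 4.** Let $S\subset T\subset\mathbb R$ be closed and discrete, with layered classifiers $f_S,f_T$. Let $x\in S$ be at distance at least $L+1$ from $T\setminus S$. Suppose that $0<\eta\le b\le1$ and
$$|f_S'(x)|\ge\eta,\qquad f_T(x)=1,\qquad f_T'(x)=0,\qquad f_T''(x)\le-b.$$
Then $\mathcal E(L)\ge cb\eta^2$ and $\bar{\mathcal E}(L)\ge c\eta^C$. Two agents suffice.

*Proof.* See Appendix D. ∎

**Remark 1.** The examples can be modified to contain both labels and to have densities (Appendix D). The positive definiteness in Hypothesis 2 of [1] holds for every finite set of distinct samples. Thus the convergence stated in Theorem 2 of [1] can fail at a fixed overlap. Theorems 1 and 2 recover convergence of the classifiers as the overlap grows.

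## V. Conclusion

The overlap needed by the critical-sample method is set by chains of dual variables, which reach much farther than the kernel. Without sparsity it is $\Theta(\log^{3/2}(1/\varepsilon))$. With a fixed width and $0<\gamma<\gamma_c$, the overlap needed for mean error $\varepsilon$ is $\varepsilon^{-\Theta(1)}$.

We have not determined the exponent of this power law, or obtained a uniform-error bound for $\gamma>0$ and $p\ge2$. A fixed width with $\gamma\ge\gamma_c$ is not covered. For free widths with $\gamma>0$, we do not know whether the true rate is polynomial or faster.

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** Write $\langle x\rangle=1+|x|$ and $\rho=\langle\cdot\rangle^{-2p-2}$. We first show that, for every $w$,
$$\rho*|\lambda|\le C\rho*|\bar\alpha(\cdot,w)|.\tag{1}$$

By Hypothesis 1, the labels extend to a $(2/\delta)$-Lipschitz function $y$ with $|y|\le1$. Put $g=y\rho(\cdot-x_0)$, so that $|\nabla g|\le C\rho(\cdot-x_0)$. Let $\varphi$ be a real Schwartz function with integral one and compactly supported Fourier transform, and let $\varphi_r=r^{-p}\varphi(\cdot/r)$. For $r\le1$ we have $|\varphi_r*g-g|\le Cr\rho(\cdot-x_0)$. Fix $r$ with $Cr\le1/2$. Dividing Fourier transforms gives $\varphi_r=k_w*\psi_w$ with $|\psi_w|\le C\rho$. Since $\rho*\rho\le C\rho$,
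$$\tfrac12(\rho*|\lambda|)(x_0)\le\int\varphi_r*g\,d\lambda=\int(\psi_w*g)\,\bar\alpha\,ds\le C(\rho*|\bar\alpha|)(x_0).$$
This proves (1).

Now take $\chi(x)=\langle tx\rangle^{-p-1}$ with $t\le1$, and let $\|\cdot\|$ be the norm of $L_2(\chi\,ds\,d\nu)$. Uniformly in $t$,
$$c\chi\le\rho*\chi\le C\chi,\qquad|\chi(x)-\chi(s)|\le Ct\langle x-s\rangle^{p+2}\chi(s).$$
The first bound and Cauchy–Schwarz show that convolution with $\rho$ is bounded in this norm. With (1), we obtain
$$\int\chi\,d|\lambda|\le Ct^{-p/2}\|\bar\alpha\|,\qquad|k_w*(\chi\lambda)-\chi\bar\alpha|\le Ct\chi\,(\rho*|\bar\alpha|).$$
Because $yf=1$ on the support of $\lambda$, we have $\int\alpha\,k_w*(\chi\lambda)=\int\chi f\,d\lambda=\int\chi\,d|\lambda|$. Also $\alpha\bar\alpha\ge\bar\alpha^2-\tau^2$ and $|\alpha|\le|\bar\alpha|$. Therefore
$$\|\bar\alpha\|^2-Ct^{-p}\le Ct^{-p/2}\|\bar\alpha\|+Ct\|\bar\alpha\|^2.$$
The norm is finite, so a small fixed $t$ gives $\|\bar\alpha\|\le C$ and $\int\chi\,d|\lambda|\le C$. Translating $\chi$ finishes the proof. ∎

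**Lemma 2.** We use the standard sublevel estimate [12]: if $|\phi^{(m)}|\ge c$ on an interval, then $\{|\phi|\le\varepsilon\}$ has length at most $C_m(\varepsilon/c)^{1/m}$ there.

It suffices to find $m$ such that, wherever $||\bar\alpha|-\tau|\le c$, some directional derivative of $\bar\alpha$ of order between $1$ and $m$ has modulus at least $c$. Indeed, by Lemma 1 such a bound persists on a neighborhood of fixed size. A finite cover and Fubini's theorem then give $\kappa=1/m$.

For free widths, differentiating $k_w$ gives
$$w\,\partial_w\bar\alpha-w^2\Delta_s\bar\alpha=p\,\bar\alpha.$$
Where $|\bar\alpha|\ge\tau/2$, one of $\partial_w\bar\alpha$ and $\partial_{s_i}^2\bar\alpha$ is thus bounded away from zero. So $m=2$ works.

For a fixed width, suppose that no $m,c$ work. After translations, there are multipliers $\lambda_j$ with $|\bar\alpha_j(0)|\to\tau$ and with every derivative of $\bar\alpha_j$ at $0$ tending to zero. Pass to a vague limit. Its $\bar\alpha$ is analytic, hence constant, so $|\bar\alpha_j|\to\tau$ locally uniformly. It follows that $\limsup|f_j|\le\tau/\tau_c<1$ locally uniformly. Each fixed ball then eventually contains no critical sample, so $\bar\alpha_j(0)\to0$. This is a contradiction. ∎

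**Lemma 3.** (i) Lemma 1 gives vague limits of $\lambda_j^\pm$, carried by $Z^\pm$, and the convergence of $\bar\alpha_j$. For $\gamma>0$, Lemma 2 and Fatou's lemma show that $\{|\bar\alpha|=\tau\}$ is null for the limit. Hence $\alpha_j\to\alpha$ boundedly almost everywhere, and $f_j$ converges as claimed. The margin inequalities and equalities pass to the limit.

(ii) For finite $Z$, write $\lambda=\sum\lambda_ny_n\delta_{x_n}$ and maximize
$$\sum\lambda_n-\int(\bar\alpha^2/2-\gamma)_+$$
over $\lambda_n\ge0$. Distinct Gaussian translates are linearly independent, so the integral grows quadratically and a maximizer exists. For $\gamma>0$ the set $\{|\bar\alpha|=\tau\}$ is null, because $\bar\alpha(\cdot,w)$ is analytic and vanishes at infinity. The partial derivatives are therefore $1-y_nf(x_n)$, and the maximizer is a multiplier. General sets follow from (i).

If $Z\ne\emptyset$, then $\alpha=\bar\alpha\ne0$ on a set of positive measure. By analyticity this determines $k_w*\lambda$ for some $w$, and hence $\lambda$.

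(iii) The function $\alpha$ is the almost everywhere unique pointwise minimizer of $a\mapsto a^2/2+\gamma\mathbb 1[a\ne0]-a\bar\alpha$. It is thus the unique minimizer of the Lagrangian at $\lambda$. It is also feasible and satisfies complementary slackness. ∎

## Appendix B: Proof of Theorem 4

Take $x_0=0$; the position of the grid plays no role. Let $\mu,v,a,u$ be the differences of $\lambda,\bar\alpha,\alpha,f$ between $Z$ and $Y$. Thresholding is monotone, so $av\ge0$. On $B_R$,
$$u\,d\mu=(1-yf_Y)\,d|\lambda_Z|+(1-yf_Z)\,d|\lambda_Y|\le0.\tag{2}$$

**(a)** Here $u=K*\mu$. For $0<t\le1$, let $\theta$ range over the $2p$ vectors $\pm te_i$, and put
$$\chi(x)=\Big(\sum_\theta e^{2\theta\cdot x}\Big)^{-1},\qquad m_\theta=e^{\theta\cdot x}\chi\mu.$$
By Lemma 1, each $m_\theta$ has total variation at most $Ct^{-p}$. We have $\mu=\sum_\theta e^{\theta\cdot x}m_\theta$, and $\chi\mu=e^{-\theta\cdot x}m_\theta$ for each $\theta$. Hence
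$$\int\chi u\,d\mu=\sum_\theta\iint K(x-x')e^{\theta\cdot(x'-x)}dm_\theta(x)\,dm_\theta(x')=\sum_\theta\int\operatorname{Re}\hat K(\omega+i\theta)\,|\hat m_\theta|^2\frac{d\omega}{(2\pi)^p}.$$
By (2), the left side is at most $Ct^{-p}e^{-ctR}$. On the right,
$$\hat K(\omega+i\theta)=\int(2\pi w^2)^pe^{-w^2(|\omega|^2-t^2)}e^{-2iw^2\theta\cdot\omega}\,d\nu.$$
Its modulus is at most $C\hat K(\omega)$. Its real part is at least $\hat K(\omega)/2$ for $|\omega|\le1/(2w_1^2t)$. The remaining frequencies contribute at most $Ct^{-2p}e^{-c/t^2}$, so
$$J:=\sum_\theta\int\hat K|\hat m_\theta|^2\,d\omega\le Ct^{-2p}\big(e^{-ctR}+e^{-c/t^2}\big).$$
Finally $u(0)=\sum_\theta\int K(x)e^{\theta\cdot x}dm_\theta$, which gives $|u(0)|\le C\sum_\theta\int\hat K|\hat m_\theta|\le C\sqrt J$. Take $t=R^{-1/3}$.

**(b)** We may assume that $R$ is large. Let $A_Q$ and $D_Q$ be the integrals of $|a|$ and $av$ over $s\in Q$ and all widths.

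If both or neither of $|\bar\alpha_Y|,|\bar\alpha_Z|$ exceed $\tau$, then $|a|=\sqrt{av}$. If exactly one does, then $|v|\ge||\bar\alpha_Z|-\tau|$. Lemma 2 therefore gives $A_Q\le C\sqrt{D_Q}+D_Q/\varepsilon+C\varepsilon^\kappa$ for every $\varepsilon>0$. Optimizing and using $D_Q\le C$ yields
$$A_Q^q\le CD_Q.\tag{3}$$

Let $0\le\zeta\le1$ be $(4/R)$-Lipschitz, equal to one on $B_{R/2}$ and zero outside $B_{3R/4}$. Put $\chi=\zeta^{1+\kappa}$ and $\zeta_Q=\inf_Q\zeta$. Taylor's formula and Lemma 1 give, for $s\in Q$,
$$|k_w*(\chi\mu)-\chi v|\le C\big(\zeta_Q^\kappa R^{-1}+R^{-1-\kappa}\big).$$
Outside $B_{7R/8}$ the left side is at most $Ce^{-c|s|^2}$.

Let $N=1+n(Z\cap B_R)$. Since $a$ vanishes at distance greater than $C$ from $Y\cup Z$, at most $CN$ cells meeting $B_{7R/8}$ have $A_Q>0$. By (2), $\int a\,k_w*(\chi\mu)=\int\chi u\,d\mu\le0$. Together with (3), this gives
$$\sum_Q(\zeta_Q^\kappa A_Q)^q\le C\int\chi av\le\frac CR\sum_Q\zeta_Q^\kappa A_Q+CNR^{-1-\kappa}.$$
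The exponent conjugate to $q$ is $1+\kappa$, so Young's inequality yields
$$\sum_{Q\subset B_{R/2}}A_Q^q\le CNR^{-1-\kappa}.\tag{4}$$
Now use $\sup_Q|u|\le C\sum_{Q'}e^{-c\operatorname{dist}(Q,Q')^2}A_{Q'}$ and Jensen's inequality. Cells $Q'$ not contained in $B_{R/2}$ contribute at most $Ce^{-cR^2}$.

**(c)** Take $Y=Z$ in (4). Since $N\le CR$, letting $R\to\infty$ gives $a=0$. Apply Lemma 3(ii). ∎

## Appendix C: Proof of the Upper Bounds in Theorems 1 and 2

Almost surely, the sample set of agent $i$ converges to $Z_i$. Take a sequence of sample sizes along which the error tends to its upper limit. Pass to a subsequence along which the transmitted sets converge to sets $\tilde Z_i\subset Z_i$ and all multipliers converge.

By Lemma 3, the limit for agent $i$ is a multiplier $\lambda_i$ of $Z_i$ carried by $\tilde Z_i$. Moreover $f_C\to f_Z$ and $f_F\to f_{\tilde Z}$, where $\tilde Z=\bigcup\tilde Z_i$. The convergence is uniform because all multipliers are carried by one compact set.

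Let $B$ be an open ball of radius $R=L/2$. By Hypothesis 2, the sets $Z_i\cap B$ are totally ordered by inclusion. Thus some $Z_i$ agrees with $Z$ on $B$. The measure $\lambda_i$ is also a multiplier of $\tilde Z\cap Z_i$, and this set agrees with $\tilde Z$ on $B$. Applying Theorem 4 twice shows that its bounds hold for $f_{\tilde Z}-f_Z$ on every such ball.

Part (a) gives the upper bound of Theorem 1. For $p=1$, part (b) with $n(Z\cap B)\le CR$ gives the uniform bound of Theorem 2. For the mean error, sum (b) over balls centered at a maximal $R/4$-separated subset of $Z$. These balls have bounded overlap, so
$$\sum_{Q\cap Z\ne\emptyset}\sup_Q|f_{\tilde Z}-f_Z|^q\le CR^{-1-\kappa}n(Z).$$
Hölder's inequality finishes the proof, since $(1+\kappa)/q=\kappa$. ∎

## Appendix D: Proof of Lemma 4

We have $f_S(x)\ge1$. By Taylor's formula and Lemma 1, one of the points $x_*=x\pm c\eta$ satisfies
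$$f_S(x_*)\ge1+2\varepsilon,\qquad f_T(x_*)\le1-2\varepsilon,\qquad\varepsilon=c'b\eta^2.$$

Intersect $S\times\mathbb R^{p-1}$ and $T\times\mathbb R^{p-1}$ with the closed ball of radius $R$ about $(x_*,0)$. There is a point $\mathbf x\in\{x_*\}\times\mathbb R^{p-1}$ at which both classifiers change by at most $CR^{-c}$. For $\gamma=0$ this is Theorem 4(a). For $\gamma>0$, the two sums in Theorem 4(b) are at most $CR^{p-1-\kappa}$, while at least $cR^{p-1}$ of their cells meet the hyperplane.

Choose $R=C\varepsilon^{-C}$, and use Lemma 3 to replace the truncated sets by sufficiently dense finite subsets. We obtain finite sets $Y\subset Z$, with $Z\setminus Y$ at distance more than $L$ from $\mathbf x$, such that
$$f_Y(\mathbf x)>1+\varepsilon,\qquad f_Z(\mathbf x)<1-\varepsilon.\tag{5}$$

Let the two agents sample uniformly from $Z_1=Y\cup\{\mathbf x\}$ and $Z_2=Z$, with $\mathbf x$ labelled positive. Hypothesis 2 holds, and each agent eventually observes its whole support. Agent 1 then has classifier $f_Y$ and discards $\mathbf x$. The server receives a subset of $Z$ containing all critical samples of $Z$, so $f_F=f_Z$. Since $f_C(\mathbf x)\ge1$, the error at $\mathbf x$ exceeds $\varepsilon$. The data meet at most $CR^p$ cells, which gives the bound on the mean error. ∎

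For Remark 1, Lemma 3 shows that (5) survives giving both agents a sufficiently distant negative sample. It also survives replacing every point by a small ball, and then holds throughout the ball around $\mathbf x$. Agent 1 eventually discards all samples in that ball. In the notation of Appendix C, $\tilde Z_2\subset\tilde Z\subset Z_2$, so $f_F\to f_{Z_2}$ and the conclusion is unchanged.

## Appendix E: Proof of the Lower Bound in Theorem 1

First let $\gamma=0$. Write $K$ for the kernel integrated over the last $p-1$ coordinates. Layered classifiers are then $K*\lambda$ with $\lambda$ on $\mathbb R$, and the formula for $\hat K$ is unchanged. We repeatedly use
$$\hat K(\omega)\ge ce^{-w_1^2\omega^2},\qquad\hat K(\omega')\le e^{-w_0^2(\omega'^2-\omega^2)}\hat K(\omega)\quad\text{for }|\omega'|\ge|\omega|.\tag{6}$$
Put $\Omega=(L/A)^{1/3}$, with a constant $A$ chosen in Step 4. Let $h=\pi/\Omega$, $\Lambda=h\mathbb Z$, $z=h/2$ and $\omega_m=\omega+2m\Omega$.

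The *symbol* of a sequence $(r_j)$ is $\sum r_je^{-ijh\omega}$. By Poisson summation, the sequences $\mathsf K_x=(K(jh-x))_j$ and $\mathsf K'_x=(K'(jh-x))_j$ have entire symbols
$$\Phi_x(\omega)=\frac1h\sum_m\hat K(\omega_m)e^{-ix\omega_m},\qquad\Psi_x(\omega)=\frac ih\sum_m\omega_m\hat K(\omega_m)e^{-ix\omega_m}.$$

**Step 1: explicit multipliers.** The lattice has multiplier $\lambda^0=\Phi_0(0)^{-1}\sum\delta_{jh}$, whose atoms have size of order $h$. Its classifier is
$$f^0(x)=\frac{\sum_m\hat K(2m\Omega)\cos(2m\Omega x)}{\sum_m\hat K(2m\Omega)}.$$
Thus $d=1-f^0(z)$ is of order $\hat K(2\Omega)$. Also $(f^0)''\le-2e^{-C_0\Omega^2}$ on $\Lambda$, with $C_0$ independent of $A$.

Let $(c_j)$ have symbol $\Phi_z/\Phi_0$. On the real axis this symbol is smooth and bounded by one, so $(c_j)$ is summable and $|c_j|\le1$. Put $\sigma=\delta_z-\sum c_j\delta_{jh}$ and $U=K*\sigma$. Then $U$ vanishes on $\Lambda$, and
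$$\hat\sigma(\omega)=2e^{-iz\omega}\,\frac{\sum_{m\text{ odd}}\hat K(\omega_m)}{\sum_m\hat K(\omega_m)}.$$
So $\sigma$ is symmetric about $z$, $|\hat\sigma|\le2$, and $|\hat\sigma|\ge1/2$ on $[\Omega,\Omega+1]$. For $t\in\Lambda$,
$$U(z+t)=\int U(\cdot+t)\,d\sigma=\frac1{2\pi}\int\hat K|\hat\sigma|^2\cos(t\omega)\,d\omega.$$
Hence $U(z)$, and $U(z)+U(z+t)$ for $|t|\ge4$, lie between $c\hat K(\Omega+1)$ and $C$.

For $x\in\Lambda$ with $|x|>L+2$, put $t=2x-h$, $S=\Lambda\cup\{z\}$ and $T=S\cup\{z+t\}$. The measures
$$\lambda^0+\frac d{U(z)}\,\sigma,\qquad\lambda^0+\frac d{U(z)+U(z+t)}\big(\sigma+\sigma(\cdot-t)\big)\tag{7}$$
give classifiers equal to one on $S$ and $T$ respectively. By (6), both coefficients lie between $e^{-C\Omega^2}$ and $e^{-c\Omega^2}$. The measures are therefore positive, and so they are multipliers. The second is symmetric about $x$, which gives $f_T'(x)=0$.

**Step 2: a zero near the real axis.** For $\zeta=\Omega+i\vartheta/(2w_0^2\Omega)$ with $0\le\vartheta\le\pi$, the number $\Phi_0(\zeta)$ is real, because the terms $m$ and $-1-m$ are conjugate. The normalized measure $w^{2p}e^{-w^2\Omega^2}d\nu$ concentrates at $w_0$. Uniformly in $\vartheta$, therefore,
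$$\hat K(\zeta)=\hat K(\Omega)(e^{-i\vartheta}+o(1)),\qquad h\Phi_0(\zeta)=2\hat K(\Omega)(\cos\vartheta+o(1)).$$
Fix $\vartheta$ with $\Phi_0(\zeta)=0$. Using $\sum_m\hat K(\zeta_m)=0$, we get
$$h\Phi_z(\zeta)=2e^{-iz\zeta}\sum_{m\text{ even}}\hat K(\zeta_m),\qquad h\Psi_0(\zeta)=2i\Omega\sum_m(m+1)\hat K(\zeta_m).$$
The term $m=0$ dominates both sums, so $|\Phi_z(\zeta)\Psi_0(\zeta)|\ge e^{-C\Omega^2}$.

**Step 3: slow decay.** Let $r_j=U'(jh)$, so that $|r_j|\le C/h$. Since $\mathsf K_0*(c_j)=\mathsf K_z$,
$$\mathsf K_0*r=\mathsf K_0*\mathsf K_z'-\mathsf K_0'*\mathsf K_z.$$
Split $r=r^{\rm in}+r^{\rm out}$ according to whether $|jh|\le L+2$, and consider
$$g=\mathsf K_0*r^{\rm out}=\mathsf K_0*(\mathsf K_z'-r^{\rm in})-\mathsf K_0'*\mathsf K_z.$$
The first expression gives $|g_j|\le C\|r^{\rm out}\|_\infty/h$. The second gives $|g_j|\le Ch^{-2}e^{-c(jh)^2}$ for $|jh|>2L$. It also shows that the symbol of $g$ at $\zeta$ equals $-\Psi_0(\zeta)\Phi_z(\zeta)$. Hence
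$$e^{-C\Omega^2}\le CLh^{-2}e^{CL/\Omega}\|r^{\rm out}\|_\infty+e^{-cL^2}.$$
Since $L/\Omega=A\Omega^2$, some $x\in\Lambda$ with $|x|>L+2$ satisfies
$$|f_S'(x)|=\frac{d\,|U'(x)|}{U(z)}\ge e^{-C_A\Omega^2}.$$

**Step 4: conclusion.** Theorem 4(a) gives $|f_T-f^0|\le Ce^{-cL^{2/3}}$ on $[x-1,x+1]$. Third derivatives are bounded, so the same estimate holds for $(f_T-f^0)''(x)$ with $c/3$ in place of $c$. Since $L^{2/3}=A^{2/3}\Omega^2$, a large fixed $A$ ensures $f_T''(x)\le-e^{-C_0\Omega^2}$. Lemma 4 gives $\mathcal E(L)\ge e^{-CL^{2/3}}$.

Finally, both measures in (7) have $\bar\alpha=(2\pi w^2)^{p/2}/\hat K(0)+o(1)\ge\tau_c-o(1)$ everywhere. For $0<\gamma<\gamma_c$, thresholding leaves them unchanged. They remain multipliers with the same classifiers, and Lemma 4 applies again. ∎

## Appendix F: Proof of Theorem 3

Let $\varrho=(2\pi w_0^2)^{(p-1)/2}$. If $\lambda$ is a one-dimensional multiplier for the threshold $\varrho\tau$, then $\varrho^{-2}\lambda\otimes\text{Lebesgue}$ is a multiplier for $\tau$ with the same classifier. After rescaling, it thus suffices to verify the hypotheses of Lemma 4 for $p=1$, $w_0=1$ and $0<\tau<(2\pi)^{-1/2}$. By Theorem 4(c) and Lemma 3, multipliers are then unique and depend continuously on the set.

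Write $k=k_1$, $K=k*k$, $s_j=(j+\frac12)h$ and $\theta_h(s)=\sum_jk(s-jh)$. Jacobi's product formulas [13, Ch. 21] state that, up to positive factors depending on $h$,
$$\theta_h(s)\propto\prod_{n\ge1}\big(1+2q_1^{2n-1}\cos(2\pi s/h)+q_1^{4n-2}\big),\qquad q_1=e^{-2\pi^2/h^2},$$
$$\sum_jk(s_j)e^{ij\vartheta}\propto(1+e^{-i\vartheta})\prod_{n\ge1}\big(1+2q_2^{2n}\cos\vartheta+q_2^{4n}\big),\qquad q_2=e^{-h^2/2}.$$
By the first, the local minima of $\theta_h$ are exactly the points $s_j$, and $\theta_h''(s_j)>0$. By the second, $k(s_j)=\beta_j+\beta_{j+1}$, where the Fourier series of $\beta$ is analytic and zero-free near the real axis. Thus $\beta$ and its convolution inverse $\beta^{-1}$ decay exponentially. Since $k'(s)=-sk(s)$,
$$\sum_j(-1)^jk'(s_j)=-h\sum_j(-1)^j\beta_j\ne0.\tag{8}$$

**Step 1: a lattice with small holes.** The continuous function $F(h)=\theta_h(h/2)/\sum_jK(jh)$ tends to $(2\pi)^{-1/2}$ as $h\to0$ and to zero as $h\to\infty$. Let $h_*$ be the largest solution of $F(h)=\tau$.

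By uniqueness, the multiplier of $h\mathbb Z$ is $\lambda^0=\lambda_h\sum\delta_{jh}$, with $\bar\alpha^0=\lambda_h\theta_h$ and classifier $f^0$. At $h=h_*$ we have $\lambda_h=1/\sum K(jh)$ and $\min\bar\alpha^0=\tau$, and Poisson summation gives $(f^0)''(0)<0$. For $h>h_*$ we have $\min\bar\alpha^0<\tau$, since otherwise $\alpha^0=\bar\alpha^0$ almost everywhere and $F(h)\ge\tau$.

Hence $\{\bar\alpha^0\le\tau\}$ consists of holes $[s_j-\ell,s_j+\ell]$. The half-length $\ell>0$ is continuous in $h$ and tends to zero as $h\downarrow h_*$, so every small $\ell$ occurs. All constants below are uniform as $\ell\to0$.

**Step 2: adding one sample.** For $0<z\le\ell^{1/3}$, write the multiplier of $S=h\mathbb Z\cup\{z\}$ as
$$\lambda^z=\lambda^0+\sum_j\mu_j\delta_{jh}+d\,\frac{\delta_z-\delta_0}z,\qquad d=z\lambda^z(\{z\}).$$
Let $2\ell+m_j$ be the length of $\{\bar\alpha^z\le\tau\}\cap[jh,(j+1)h]$. Put
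$$v=\bar\alpha^z-\bar\alpha^0,\qquad u=f_S-f^0,\qquad X=\|\mu\|_\infty+d,\qquad M=\|m\|_\infty.$$
Then $\|v\|_{C^2}\le CX$.

Suppose that $\max(X,M)\le\ell$. The function $\bar\alpha^z$ is uniformly convex on a fixed neighborhood of each $s_j$ and exceeds $\tau$ elsewhere. Its $j$th hole is thus an interval, of length between $\ell$ and $3\ell$. This interval contains the local minimizer, which is within $C\ell$ of $s_j$. Within distance $C\ell$ of $s_j$, both $\bar\alpha^0$ and $\bar\alpha^z$ attain $\tau$ and have slope $O(\ell)$. Both therefore equal $\tau+O(\ell^2)$ there. It follows that
$$v(s_j)=O(\ell^2),\tag{9}$$
$$u=k*v-\tau\sum_jm_jk(\cdot-s_j)+O(\ell^2)\quad\text{in }C^1(\mathbb R).\tag{10}$$
In particular $\|u\|_{C^1}\le C\ell$.

Every lattice point other than $0$ remains critical, so $u$ vanishes there. If $0$ is critical, then $u(0)=0$ too. Otherwise $\lambda^z(\{z\})=\lambda_h+\mu_0\ge c$, so $z\le Cd\le C\ell$ and $u(z)=1-f^0(z)=O(\ell^2)$. In all cases $u(jh)=O(\ell^2)$ for every $j$, and (10) becomes
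$$(k*v)(jh)=\tau\big[(\beta*m)_{j-1}+(\beta*m)_j\big]+O(\ell^2).\tag{11}$$

We now choose $z$. The quantities $\mu_j,m_j,d$ are continuous in $z$ and tend to zero with $z$. Moreover $\mu_j,m_j\to0$ as $|j|\to\infty$, uniformly in $z$, because $S-jh\to h\mathbb Z$. Hence $\max(X,M)$ is continuous and starts from zero. It cannot be at most $\ell$ at $z=\ell^{1/3}$, where $u(z)\ge1-f^0(z)\ge c\ell^{2/3}$. Fix $z$ with $\max(X,M)=\ell$.

**Step 3: the holes vary slowly.** Put $\tilde\mu_j=(-1)^j\mu_j$ and $g_j=(k(s_j-z)-k(s_j))/z$. Equation (9) reads
$$(\beta*\mu)_j+(\beta*\mu)_{j+1}+d\,g_j=O(\ell^2).$$
Applying $\beta^{-1}$ gives
$$\tilde\mu_{j+1}-\tilde\mu_j=d\,e_j+O(\ell^2),\qquad e_j=(-1)^j(\beta^{-1}*g)_j.\tag{12}$$
Here $|e_j|\le Ce^{-c|j|}$, and $\sum e_j=h+O(z)$ by (8).

Let $n=\lceil\ell^{-1/2}\rceil$. For $|j|\ge n$ the increments in (12) are $O(\ell^2)$. For $|j|\ge2n$, the Gaussian decay of $K$ then gives
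$$(-1)^j(k*v)(jh)=\Gamma\tilde\mu_j+O(\ell^2),\qquad\Gamma=\sum_i(-1)^iK(ih),$$
and $\Gamma\ge c$ by Poisson summation. With $G_j=(-1)^j(\beta*m)_j=O(\ell)$, equation (11) becomes
$$\Gamma\tilde\mu_j=\tau(G_j-G_{j-1})+O(\ell^2)\qquad(|j|\ge2n).$$
Sum this over $n$ consecutive indices going outward from $j$. The right side telescopes, and $\tilde\mu$ changes by $O(n\ell^2)$ along the way. Therefore
$$|\mu_j|\le C(\ell/n+n\ell^2)\le C\ell^{3/2}\qquad(|j|\ge2n).$$

Summing (12) from $-2n$ to $2n$ now gives $d\le C\ell^{3/2}$. Partial sums of (12) give the same bound for the remaining $\mu_j$. Thus $X\le C\ell^{3/2}$, and consequently $M=\ell$. Applying $\beta^{-1}$ to (11) yields
$$|m_{j-1}+m_j|\le C\ell^{3/2}\qquad\text{for all }j.\tag{13}$$

**Step 4: conclusion.** Since $M=\ell$, (13) shows that $|m_j|\ge\ell/2$ on at least $c\ell^{-1/2}$ consecutive indices. Choose one with $|j|\ge c\ell^{-1/2}$ and put $x=jh$. By symmetry $(f^0)'(x)=0$, so (10) and (13) give
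$$f_S'(x)=\tau m_j\sum_i(-1)^ik'(s_i)+O(\ell^{3/2}).$$
By (8), $|f_S'(x)|\ge c\ell$.

Let $T=S\cup\{2x-z\}$. This set is symmetric about $x$, so uniqueness gives $f_T'(x)=0$. As $\ell\to0$ we have $T-x\to h_*\mathbb Z$. By continuity and Step 1, $x$ is critical for $T$ and $f_T''(x)\le-c$ once $\ell$ is small.

Take $\ell=c'L^{-2}$, with $c'$ so small that $|x|\ge L+2$. Lemma 4 applies with $\eta=c\ell$ and $b=c$. It gives $\mathcal E(L)\ge cL^{-4}$ and $\bar{\mathcal E}(L)\ge L^{-C}$. ∎
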